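# How Long Can a Virtual Ring Be? A Sharp Connectivity Threshold for Linearized Traffic Control with Nonnegative Backward Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected automated vehicle that responds to its followers closes a feedback loop called a virtual ring. This work determines how far back the loop can reach while remaining plant stable. The setting is linearized traffic with identical human drivers who amplify one low-frequency band, over which their phase lag increases. The control gains are fixed, and the backward gain is divided with nonnegative weights among the connected vehicles within range $N$. For uniformly recurrent connectivity patterns we find a sharp threshold. Above it, stable rings of mean length proportional to $N$ are constructed. Below it, every stable ring has mean length $O(\log^2N)$. Apart from borderline cases, connecting every $d$th vehicle allows long rings exactly when a physical ring road with $d$ human drivers is stable. Under independent random connectivity, the mean length is almost surely $O(\log^4N)$ at every penetration below 100%.

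## 1 Introduction

A connected automated vehicle (CAV) can use the speeds of the vehicles behind it as feedback. Since those vehicles also react to the CAV, a loop forms on a straight road. Molnár, Hopka, Upadhyay, Van Nieuwstadt and Orosz [1], building on [2, 3], analyzed such *virtual rings* with time delays under two control laws, traffic control (TC) and adaptive traffic control (ATC). Their laws allow a gain for each connected follower, while their stability charts treat a single follower $N$ vehicles behind.

In the simulations of [1], this follower saves more energy as $N$ grows, well past the lengths at which ATC is head-to-tail string stable. For such rings the remaining constraint is plant stability: the loop must not generate oscillations by itself. This raises the question of how long a stable virtual ring can be, and how much connectivity it takes.

Related designs have been assessed for small groups of vehicles. Leading cruise control [4] uses several followers. The numerical study [5] finds that looking behind becomes more effective as the platoon grows from four to eight vehicles. The CAV pairs of [6] are string stable around up to eight human drivers. Physical rings have been studied at large sizes [7, 8], and [9] proposes a Nyquist-type rule relating CAV spacing to the wavelengths that can be controlled. We are not aware of an earlier bound on the length of virtual rings that covers all distributions of the backward gain, or of a matching construction.

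The difficulty is that string unstable drivers amplify a wave exponentially on its way to a distant follower. With a fixed backward gain, a loop through one such follower eventually becomes unstable. A loop through many followers can survive if their exponentially large speed fluctuations cancel. We show that this is decided by comparing two wave numbers: $K_{\rm c}$, which depends only on the drivers, and $K_\Lambda$, which depends only on the set $\Lambda$ of connected vehicles.

For the linearized model and parameters of [1], with identical drivers and nonnegative weights, the outcome is the following.

| Connected vehicles | Penetration | Largest mean length of a stable ring within range $N$ |
|---|---|---|
| every fourth | 25% | proportional to $N$ |
| every fifth | 20% | $O(\log^2N)$ |
| three adjacent out of every five | 60% | $O(\log^2N)$ |
| independently at random | any value below 100% | $O(\log^4N)$ almost surely |

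Several ingredients have classical origins. Spreading a delay is known to affect stability, also in car following [10]. Our contour rotation is in the spirit of Lindelöf's summation method [11]. Test functions of prescribed sign are a standard tool for positive quadrature; see [12] and its references.

We first set up the model and state the results. Then we relate growing waves to connectivity patterns, and finally prove the stability theorems.

## 2 Traffic Control with Many Connected Followers

### 2.1 Vehicle Models and Control Law

As in [1], the CAV has index $0$, its predecessor has index $1$, and its $n$th follower has index $-n$. A *connectivity pattern* is a set $\Lambda\subset\mathbb Z$. The CAV receives the speed $v_{-n}$ if $n\in\Lambda_N=\Lambda\cap[1,N]$. With headway $h_0$ and range policy $V$, it commands the acceleration

$$
u_0=\alpha\big(V(h_0)-v_0\big)+\beta(v_1-v_0)+\beta_{\rm B}\sum_{n\in\Lambda_N}w_n(v_{-n}-v_0),\qquad w_n\ge0,\quad\sum_nw_n=1, \tag{1}
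$$

which is realized after a delay $\sigma\ge0$. Below the speed limit, this is the multi-vehicle ATC law of [1] with nonnegative backward gains. TC is the case $\alpha=0$, with $v_1$ as the reference speed.

The followers obey the optimal velocity model with delay $\tau\ge0$. Linearization about uniform flow gives the link transfer functions [1]

$$
T_{\rm H}(s)=\frac{\beta_{\rm H}s+\alpha_{\rm H}\kappa_{\rm H}}{s^2e^{s\tau}+(\alpha_{\rm H}+\beta_{\rm H})s+\alpha_{\rm H}\kappa_{\rm H}},\qquad
\big(T_{\rm F}(s),\,T_{\rm B}(s)\big)=\frac{(\beta s+\alpha\kappa,\ \beta_{\rm B}s)}{s^2e^{s\sigma}+(\alpha+\beta+\beta_{\rm B})s+\alpha\kappa},
$$

where $\kappa_{\rm H}$ and $\kappa$ are the range policy gradients. The transfer function from $v_1$ to $v_{-n}$, $n\ge0$, is

$$
G_n=\frac{T_{\rm F}T_{\rm H}^n}{1-T_{\rm B}\Gamma_w},\qquad \Gamma_w=\sum_jw_jT_{\rm H}^j. \tag{2}
$$

**Assumption 1 – Human drivers.** The parameters $\alpha_{\rm H},\beta_{\rm H},\kappa_{\rm H}$ are positive, $\alpha_{\rm H}+2\beta_{\rm H}<2\kappa_{\rm H}$, and $T_{\rm H}$ has no poles in $\Re s\ge0$. On this half-plane let $\zeta=\log T_{\rm H}$ with $\zeta(0)=0$, and write

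$$\zeta(i\omega)=a(\omega)-i\theta(\omega).$$

There is an $\omega_{\rm c}>0$ such that $a>0$ on $(0,\omega_{\rm c})$, $a<0$ on $(\omega_{\rm c},\infty)$, and $\theta'>0$ on $[0,\omega_{\rm c}]$.

The Appendix verifies this for a parameter range that contains the drivers of [1] and all delay-free string unstable drivers of this model. The *critical wave number* is

$$K_{\rm c}=\theta(\omega_{\rm c}).$$

As $\omega\to0$, we have

$$
\theta(\omega)\sim\frac{\omega}{\kappa_{\rm H}},\qquad a(\omega)\sim\frac{2\kappa_{\rm H}-\alpha_{\rm H}-2\beta_{\rm H}}{2\alpha_{\rm H}\kappa_{\rm H}^2}\,\omega^2. \tag{3}
$$

**Assumption 2 – Automated vehicle.** The parameters $\alpha\ge0$ and $\beta,\beta_{\rm B},\kappa>0$ do not depend on $N$, and $T_{\rm B}$ has no poles in $\Re s\ge0$. For $\alpha=0$, the common factor $s$ is cancelled first.

Then $|T_{\rm B}(0)|<1$, and $T_{\rm B}\to0$ as $|s|\to\infty$ in $\Re s\ge0$. The virtual ring is *plant stable* exactly when

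$$1-T_{\rm B}(s)\Gamma_w(s)\ne0,\qquad\Re s\ge0. \tag{4}$$

We define its *length* and the largest stable length by

$$L(w)=\sum_nnw_n,\qquad L^*(N)=\sup\{L(w):w\text{ satisfies (1) and (4)}\},$$

with $\sup\emptyset=0$.

**Remark 1 – Meaning of the length.** For a single follower at distance $N$, we have $L=N$. In general, the sum in (1) equals $-\sum_{j\ge1}\big(\sum_{n\ge j}w_n\big)\dot h_{-j}$. The coefficients of these headway rates lie in $[0,1]$ and add up to $L$. Thus $L$ is the effective number of headways to which the CAV responds.

### 2.2 Connectivity Patterns

Write $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$. Let $\mathcal B_K$ be the space of Schwartz functions with $\hat g$ supported in $[-K,K]$. We say that $\Lambda$ *resolves* $K>0$ if there is a bounded sequence $\nu_n\ge0$, vanishing outside $\Lambda$, such that

$$\sum_n\nu_ng(n)=\int g(x)\,dx\qquad\text{for all }g\in\mathcal B_K. \tag{5}$$

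In words, some average over the connected vehicles retains the mean speed and removes all waves of wave number up to $K$. Let $K_\Lambda$ be the supremum of the resolved values, or $0$ if there are none.

A finite set $E\subset\mathbb Z$ is a *$K$-obstruction* if some real $g\in\mathcal B_K$ satisfies

$$g\ge0\ \text{ on }\mathbb Z\setminus E,\qquad\int g(x)\,dx=-1. \tag{6}$$

If a translate of $E$ contains no connected vehicle, then (5) is impossible.

A pattern is *uniformly recurrent* if every finite block of its indicator sequence recurs with bounded gaps. Periodic patterns are the simplest examples.

## 3 Benefits and Limits of Connectivity

Throughout, $c$ and $C$ denote positive constants independent of $N$ and $w$. We put $m(\omega)=\min\{\omega^2,1\}$.

**Theorem 1 – Long rings.** *Let Assumption 1 hold and $K_\Lambda>K_{\rm c}$. For all large $N$ there are weights supported in $\Lambda\cap[cN,N]$, independent of the CAV's parameters, such that*

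$$|\Gamma_w(i\omega)|\le e^{-cNm(\omega)},\qquad\omega\in\mathbb R. \tag{7}$$

*Under Assumption 2, the resulting ring is plant stable for all large $N$. If also $\alpha>0$, then $\sup_\omega|G_0(i\omega)-T_{\rm F}(i\omega)|=O(N^{-1/2})$.*

Every follower used here amplifies some frequencies exponentially in $N$, yet their average behaves like a string stable vehicle.

**Theorem 2 – Short rings.** *Let Assumptions 1 and 2 hold, and let $E$ be a $K$-obstruction with $K<K_{\rm c}$. Let $N\ge3$ and $R\ge1$ be integers. Suppose that each interval $[jR,(j+1)R)$, $j\in\mathbb Z$, contains an integer $x_j$ with $(x_j+E)\cap\Lambda_N=\emptyset$. Then*

$$L^*(N)\le CR^2\log^2N,$$

*where $C$ is independent of $\Lambda$, $R$ and $N$.*

**Theorem 3 – Connectivity threshold.** *Let Assumptions 1 and 2 hold.*

*(a) If $\Lambda$ is uniformly recurrent, then $L^*(N)=\Theta(N)$ when $K_\Lambda>K_{\rm c}$, and $L^*(N)=O(\log^2N)$ when $K_\Lambda<K_{\rm c}$.*

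*(b) Let $\Lambda\ne\emptyset$ have period $P$, with $PK_{\rm c}/2\pi\notin\mathbb Z$. The first case of (a) holds if the system*

$$\sum_{n\in\Lambda\cap[1,P]}\nu_ne^{2\pi iln/P}=0,\qquad l\in\mathbb Z,\quad 0<\frac{2\pi l}{P}<K_{\rm c}, \tag{8}$$

*has a nonzero solution $\nu\ge0$. Otherwise the second case holds.*

*(c) If vehicles are connected independently with probability $p<1$, then almost surely $L^*(N)=O(\log^4N)$. The weights may depend on the realized pattern.*

**Remark 2 – Physical and virtual rings.** By Lemma 1 below, the wave numbers in (8) are those of the growing modes of a ring road with $P$ human drivers. Long virtual rings therefore exist exactly when a convex combination of the connected vehicles' speeds cancels all these modes. For $\Lambda=d\mathbb Z$ there is one connected vehicle per period, so the physical ring with $d$ drivers must have no growing mode. This is the condition $d<2\pi/K_{\rm c}$.

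For even spacing, the logarithm and the sign restriction can generically be removed.

**Theorem 4 – Gains of either sign.** *Let Assumption 1 hold, and fix $\beta$, $\sigma\ge0$, $\kappa>0$ and an integer $d>2\pi/K_{\rm c}$. In (1), take $\Lambda=d\mathbb Z$ and replace $\beta_{\rm B}w_n$ by arbitrary real gains $\beta_n$. For every $\alpha$ except at most one, plant stability implies $|\sum_nn\beta_n|\le C$, with $C$ independent of $N$ and of the $\beta_n$.*

**Example 1.** The parameters of [1], in SI units, are

$$(\alpha_{\rm H},\beta_{\rm H},\kappa_{\rm H},\tau)=(0.1,0.6,0.7,0.8),\qquad(\alpha,\beta,\beta_{\rm B},\kappa,\sigma)=(0.4,0.5,0.2,0.6,0.6).$$

They satisfy both assumptions and give $1.46<K_{\rm c}<1.49$; see the Appendix. Hence $2\pi/5<K_{\rm c}<2\pi/4$, so $4\mathbb Z$ supports long rings and $5\mathbb Z$ does not.

For period five, (8) asks whether $0$ is a convex combination of the points $e^{2\pi in/5}$, $n\in\Lambda$. This holds for $\{0,1,3\}+5\mathbb Z$ and fails for $\{0,1,2\}+5\mathbb Z$, although both have 60% penetration.

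By Theorem 1, the long ring acts asymptotically as additional damping on the CAV. The drivers amplify most near $0.58$ rad/s. There the CAV's gain tends to $|T_{\rm F}|\approx0.71$, compared with $0.91$ for $\beta_{\rm B}=0$.

## 4 Dynamics of Waves and Their Cancellation

### 4.1 Growing Waves

**Lemma 1.** *Under Assumption 1, for real $\theta$ the equation $\zeta(s)=-i\theta$ has exactly one solution in $\Re s>0$ if $0<|\theta|<K_{\rm c}$. It has none in $\Re s\ge0$ if $|\theta|>K_{\rm c}$, and only $s=0$ if $\theta=0$.*

*For each $K\in(0,K_{\rm c})$ there is a $c_0\in(0,K^{-2}]$ with the following property. On*

$$\Omega=\bigcup_{0<\theta\le K}\{z:|z+i\theta|<c_0\theta^2\}$$

*there is a bounded holomorphic function $S$ with $\Re S>0$, $\zeta(S(z))=z$, and $S(z)\to0$ as $z\to0$.*

*Proof.* We have $\Re\zeta(s)\to-\infty$ uniformly as $|s|\to\infty$ in $\Re s\ge0$. Hence $\mathcal C=\zeta(i\mathbb R)$ is a closed set. It meets the imaginary axis only at $0$ and $\pm iK_{\rm c}$.

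For $z\notin\mathcal C$, apply the argument principle on a large half-disc. The number of solutions of $\zeta(s)=z$ in $\Re s>0$ is locally constant in $z$. It equals the signed number of crossings of the ray $z+[0,\infty)$ by $\mathcal C$.

If $\Re z\ge0$, only the arc $|\omega|\le\omega_{\rm c}$ can meet this ray, and the imaginary part is strictly monotone along that arc. There is one crossing for $z=-i\theta$ with $0<|\theta|<K_{\rm c}$. There is none for $|\theta|>K_{\rm c}$, or for real $z>0$. The last fact and the open mapping theorem exclude zeros of $\zeta$ in $\Re s>0$.

By (3) for small $\theta$, and by compactness otherwise, $\operatorname{dist}(-i\theta,\mathcal C)\ge c_0\theta^2$ on $(0,K]$ for a small $c_0$. So each $z\in\Omega$ has a unique, simple preimage $S(z)$, which is holomorphic and bounded in $z$. Any limit point of $S(z)$ as $z\to0$ is a zero of $\zeta$, and hence equals $0$. ∎

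A physical ring with $P$ drivers has the characteristic equation $T_{\rm H}^P=1$, that is, $\zeta(s)\in(2\pi i/P)\mathbb Z$. This justifies Remark 2.

### 4.2 Patterns That Cancel Waves

**Lemma 2.**

*(a) If $\Lambda$ does not resolve $K$, then $\mathbb Z\setminus\Lambda$ contains a $K$-obstruction.*

*(b) If $d>2\pi/K$ is an integer, then $\{1,\dots,d-1\}$ is a $K$-obstruction.*

*(c) Let $\Lambda\neq\emptyset$ have period $P$. Let $j^*$ be the least $j\ge1$ for which the sums in (8) with $l=1,\dots,j$ cannot all vanish for a nonzero $\nu\ge0$. Then $K_\Lambda=2\pi j^*/P$.*

*Proof.* (a) Fix $\psi\in\mathcal B_K$ with $\psi\ge0$ and $\psi(0)=1$, and let $M=\int\psi$. The set $X$ of sequences $0\le\nu_n\le M$ vanishing outside $\Lambda$ is convex and compact in the product topology. Each map $\nu\mapsto\sum\nu_ng(n)-\int g$ is continuous on $X$.

No member of $X$ satisfies (5). By compactness, finitely many real test functions already have no common solution in $X$. Separating the image of $X$ from the origin in finite dimensions gives a real $g\in\mathcal B_K$ with $\sum\nu_ng(n)>\int g$ for all $\nu\in X$. Minimizing over $X$, with $g^-=\max\{-g,0\}$, yields

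$$\int g+M\sum_{n\in\Lambda}g^-(n)<0.$$

For a sufficiently large finite $E\subset\mathbb Z\setminus\Lambda$, this remains true when the sum runs over $\mathbb Z\setminus E$. Since $g^-(n)$ decays faster than any power, the function

$$g(x)+\sum_{n\notin E}g^-(n)\psi(x-n)$$

belongs to $\mathcal B_K$. It is nonnegative on $\mathbb Z\setminus E$ and has negative integral. Rescaling gives (6).

(b) The first Dirichlet eigenvalue of $(-K/2,K/2)$ is $(\pi/K)^2<(d/2)^2$. So there is a real, smooth $\psi$, compactly supported in that interval, with $\int\psi'^2<(d/2)^2\int\psi^2$. The function $g(x)=x(x-d)|\hat\psi(x-d/2)|^2$ lies in $\mathcal B_K$ and is nonnegative outside $(0,d)$. Its integral is negative by Plancherel's theorem.

(c) Take a nonzero $\nu\ge0$ for which the sums with $1\le l<j^*$ vanish. Extend it periodically and normalize its mean to one. Poisson summation gives

$$\sum_n\nu_ng(n)=\sum_{l\in\mathbb Z}\hat g(2\pi l/P)\,\frac1P\sum_{n=1}^P\nu_ne^{2\pi iln/P},$$

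so (5) holds for $K<2\pi j^*/P$.

Conversely, finite-dimensional separation gives a real trigonometric polynomial $t$, with frequencies $2\pi l/P$, $1\le|l|\le j^*$, such that $t\ge1$ on $\Lambda$. Let $K>2\pi j^*/P$, and take a nonzero $\psi\ge0$ in $\mathcal B_\varepsilon$ with $\varepsilon$ small. Then $(t-1)\psi\in\mathcal B_K$ is nonnegative on $\Lambda$ and has integral $-\int\psi<0$. This excludes (5). ∎

## 5 Stability of Long Virtual Rings

### 5.1 Construction of Stable Rings

We multiply the sequence $\nu$ in (5) by an analytic envelope, chosen so that cancellation persists for waves that grow along the chain.

*Proof of Theorem 1.*

**Step 1: Constants.** Fix $K_{\rm c}<K_1<K_2<K_\Lambda$, and let $\nu$ satisfy (5) for $K_2$. Choose $\omega_1>\omega_{\rm c}$ with $\theta'>0$ on $[0,\omega_1]$ and $\theta(\omega_1)<K_1$. By (3), there is a $C_1$ with $a(\omega)\le C_1\theta(\omega)^2$ on $[0,\omega_1]$. Put

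$$b_0=\tfrac12\big(K_1-\theta(\omega_1)\big),\qquad a_1=b_0+\max_\omega a(\omega).$$

Choose, in this order, $\gamma_0\in(0,\pi/2)$, $q\in(1,2]$ and $D$ such that

$$\tan\gamma_0\ge\max\Big\{\frac{2a_1}{b_0},\,2C_1K_1\Big\},\qquad q\gamma_0<\frac\pi2,\qquad D\ge\max\Big\{\frac4{b_0\sin\gamma_0},\,16C_1\Big\}.$$

For a large integer $k$, let $\ell=Dk$ and define

$$\varphi(\ell t)=t^{k-1}e^{-kt^q/q}\quad(t>0),\qquad \varphi(x)=0\quad(x\le0),\qquad I(z)=\int\varphi(x)e^{zx}dx.$$

The function $I$ is entire because $q>1$.

**Step 2: Transform of the envelope.** Set

$$J(\lambda,\mu)=\int_0^\infty t^{k-1}e^{-k(\lambda t^q/q+\mu t)}dt.$$

Then $I(0)=\ell J(1,0)$ and $J(0,\mu)=\mu^{-k}J(0,1)$. Stirling's formula gives $J(1,0)=e^{-k/q+o(k)}$ and $J(0,1)=e^{-k+o(k)}$. Thus $J(1,0)\ge\max\{J(0,1),e^{-k}\}$ for large $k$.

Write $b=\Im z$. Suppose that $0\le\gamma\le\gamma_0$ and $\Re z\le\frac12|b|\tan\gamma$. Rotate the ray of integration by the angle $\gamma\operatorname{sgn}b$, which is permitted because $q\gamma<\pi/2$. This gives

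$$|I(z)|\le\ell\,J\big(\cos q\gamma,\ \tfrac12D|b|\sin\gamma\big). \tag{9}$$

Taking $\gamma=\gamma_0$ and replacing the first argument of $J$ by zero yields

$$|I(z)|\le\Big(\frac{b_0}{2|b|}\Big)^kI(0)\qquad\text{if }\Re z\le a_1,\ |b|\ge b_0. \tag{10}$$

Next let $0<|b|\le K_1$ and $\Re z\le C_1b^2$. Take $\tan\gamma=2C_1|b|$ and $\lambda=1-\cos q\gamma$. Then $cb^2\le\lambda<1$, and

$$\tfrac12D|b|\sin\gamma\ge4\sin\gamma\tan\gamma\ge4\sin^2\gamma\ge2\lambda.$$

Hölder's inequality gives $J(1-\lambda,2\lambda)\le J(1,0)^{1-\lambda}J(0,2)^\lambda\le2^{-k\lambda}J(1,0)$. Applying (9) at $z=\zeta(i\omega)$, and using $\theta(\omega)\ge c\omega$, we obtain

$$|I(\zeta(i\omega))|\le e^{-ck\omega^2}I(0),\qquad0\le\omega\le\omega_1. \tag{11}$$

**Step 3: Sampling on the connected vehicles.** Fix $z=\zeta(i\omega)$ with $0\le\omega\le\omega_1$, and let $f(x)=\varphi(x)e^{zx}$. Choose $\chi\in\mathcal B_{K_2}$ with $\hat\chi=1$ on $[-K_1,K_1]$. Then $f*\chi\in\mathcal B_{K_2}$, and (5) gives $\sum\nu_n(f*\chi)(n)=I(z)$.

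The remainder $r=f-f*\chi$ has the transform $\hat r(\xi)=(1-\hat\chi(\xi))I(z-i\xi)$. On its support, $b=\Im(z-i\xi)$ satisfies $|b|\ge2b_0$. By (10), $|I|\le(b_0/|b|)^kI(0)$ on the disc of radius $b_0$ about $z-i\xi$. Cauchy's estimates therefore give

$$\|\hat r\|_1+\|\hat r''\|_1\le C2^{-k}I(0).$$

Hence $|r(x)|\le C2^{-k}I(0)/(1+x^2)$. Since $\nu$ is bounded,

$$\sum_n\nu_n\varphi(n)e^{zn}=I(z)+O(2^{-k})I(0), \tag{12}$$

uniformly in $\omega\in[0,\omega_1]$.

**Step 4: Truncation.** Fix $t_1\in(0,1)$ with $t_1e^{Da_1t_1}\le e^{-2}$. Fix $t_2>1$ with $t^q/q\ge(Da_1+3)t$ for $t\ge t_2$. Then $|f(\ell t)|\le Ce^{-2k}$ for $t\le t_1$, and $|f(\ell t)|\le e^{-2kt}$ for $t\ge t_2$. The terms of (12) outside $[t_1\ell,t_2\ell]$ thus contribute at most $C\ell e^{-2k}\le Ce^{-k}I(0)$.

Take $k=\lfloor N/(Dt_2)\rfloor$ and set

$$w_n=\nu_n\varphi(n)/Z\quad\text{for }t_1\ell\le n\le t_2\ell,$$

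with $w_n=0$ otherwise and $Z$ the normalizing sum. These weights are supported in $\Lambda\cap[cN,N]$. Equation (12) at $z=0$ gives $Z=(1+O(2^{-k}))I(0)$. By (11) and (12),

$$|\Gamma_w(i\omega)|\le e^{-cNm(\omega)}+Ce^{-cN} \tag{13}$$

for $|\omega|\le\omega_1$. For $|\omega|\ge\omega_1$, the same bound follows from the support of $w$ and $\sup_{|\omega|\ge\omega_1}|T_{\rm H}(i\omega)|<1$.

**Step 5: Very low frequencies.** For $|\omega|\ge N^{-2}$ and large $N$, (13) implies (7) with $c$ halved.

The even function $Q(\omega)=\Gamma_w(i\omega)\Gamma_w(-i\omega)$ is holomorphic and bounded by $C$ on the complex disc $|\omega|\le1/N$, and $Q(0)=1$. For real $|\omega|\le N^{-2}$, Cauchy's estimates give

$$|\Gamma_w(i\omega)|^2=1+Q_2\omega^2+O(N^4\omega^4)=1+\big(Q_2+O(1)\big)\omega^2.$$

The bound already obtained at $\omega=N^{-2}$ forces $Q_2\le-cN$ for large $N$. This proves (7) on the remaining interval, after decreasing $c$.

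**Step 6: Stability.** The function $T_{\rm B}$ is bounded and continuous on the imaginary axis, and $|T_{\rm B}(0)|<1$. Hence (7) gives $\sup_\omega|T_{\rm B}\Gamma_w|<1$ for large $N$. The maximum principle yields (4).

If $\alpha>0$, then $|T_{\rm B}(i\omega)|\le C\sqrt{m(\omega)}$, so this supremum is $O(N^{-1/2})$. The last claim follows from (2). ∎

### 5.2 Bound on the Length of Stable Rings

Define $\Phi(z)=\sum_nw_ne^{nz}$, so that $\Gamma_w=\Phi\circ\zeta$. Condition (4) only excludes zeros and does not by itself bound the loop gain. The next lemma extracts a bound near the wave numbers of the growing modes.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $K<K_{\rm c}$ and $N\ge3$. Every plant stable $w$ satisfies*

$$|\Phi(\varepsilon+i\theta)|\le N^C\qquad\text{for }0<|\theta|\le K,\quad0\le\varepsilon\le\frac{c_0\theta^2}{8\log N}.$$

*Proof.* By conjugation, it suffices to consider $\varepsilon-i\theta$ with $\theta>0$. By (4) and Lemma 1, the function $F(z)=1-T_{\rm B}(S(z))\Phi(z)$ has no zeros in $\Omega$. With $M=1+\sup_{\Re s\ge0}|T_{\rm B}|$, the function $U=\log(M/|F|)$ is harmonic in $\Omega$ and satisfies

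$$U(z)\ge-N\max\{\Re z,0\}.$$

Let $z_\theta=-i\theta-c_0\theta^2/2$. We claim that

$$U(z_\theta)\le C,\qquad0<\theta\le K. \tag{14}$$

For small $\theta$ this holds because $|\Phi(z_\theta)|\le1$ and $|T_{\rm B}(S(z_\theta))|\to|T_{\rm B}(0)|<1$. The remaining points $z_\theta$ form a compact arc in $\Omega\cap\{\Re z<0\}$, where $U\ge0$. Harnack's inequality extends the bound along that arc.

Rescale by setting $\tilde U(y)=U(-i\theta+c_0\theta^2y)$ for $|y|<1$. Then $\tilde U\ge-N$ on the disc, $\tilde U\ge0$ where $\Re y\le0$, and $\tilde U(-1/2)\le C$. Harnack's inequality and the gradient estimate for $\tilde U+N$ give

$$|\nabla\tilde U|\le CN\qquad\text{for }|y|\le3/4. \tag{15}$$

Put $\eta=1/(8\log N)$. Harnack's inequality in the left half-disc gives $\tilde U\le C$ on the segment $\Re y=-1/4$, $|\Im y|\le1/2$. Applying it in discs of radius $1/4$ about these points gives $\tilde U\le C/\eta$ on the parallel segment $\Re y=-\eta$. The gradient estimate in discs of radius $\eta$ then gives

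$$|\nabla\tilde U|\le C/\eta^2\qquad\text{for }\Re y=-\eta,\ |\Im y|\le1/2. \tag{16}$$

Consider the half-disc $|y+\eta|<1/2$, $\Re y>-\eta$. Seen from any $y\in[0,\eta]$, its circular arc has harmonic measure at most $C\eta$. The function $\log|\nabla\tilde U|$ is subharmonic. The two-constants theorem [13], with (15) and (16), yields

$$|\nabla\tilde U(y)|\le C\eta^{-2}(CN)^{C\eta}\le C\eta^{-2},\qquad y\in[0,\eta].$$

Since $\tilde U(0)\ge0$, integration gives $\tilde U\ge-C\log N$ on $[0,\eta]$. That is, $|F(\varepsilon-i\theta)|\le N^C$.

Finally, $|T_{\rm B}(s)|\ge c|s|$ and $|\zeta(s)|\le C|s|$ on the bounded set $S(\Omega)$. Hence $|T_{\rm B}(S(\varepsilon-i\theta))|\ge c\theta$, and $|\Phi(\varepsilon-i\theta)|\le CN^C/\theta$. This proves the lemma for $\theta\ge1/N$. For $\theta<1/N$, use $|\Phi|\le e^{\varepsilon N}\le C$. ∎

*Proof of Theorem 2.* We may assume $R\le N$, since $L\le N$. We construct a function that is positive on $\Lambda_N$ and contains only wave numbers between $c/R$ and $K$.

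Let $g$ satisfy (6). Fix a real $\chi\in\mathcal B_2$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Let $\chi_\delta(x)=\delta\chi(\delta x)$ with $\delta=c_1/R$, and let $J=N+J_0$. The small constant $c_1$ and the integer $J_0$ are fixed below. Define

$$f_0(x)=R\sum_{|j|\le J}g(x-x_j),\qquad f=f_0-f_0*\chi_\delta.$$

By the choice of the $x_j$, we have $f_0\ge0$ on $\Lambda_N$.

The Riemann sum $R\sum_{|j|\le J}\chi_\delta(x-x_j)$ differs from $\int_{-JR}^{(J+1)R}\chi_\delta(x-t)\,dt$ by at most $R\|\chi_\delta'\|_1=c_1\|\chi'\|_1$. Convolving with $g$ and taking $c_1$ small gives

$$\Big|(f_0*\chi_\delta)(x)-\int_{-JR}^{(J+1)R}(g*\chi_\delta)(x-t)\,dt\Big|\le\frac14.$$

Moreover, $\int g*\chi_\delta=-1$ and $\int|y|\,|(g*\chi_\delta)(y)|\,dy\le CR$. For $x\in[1,N]$, the integral in the display therefore differs from $-1$ by at most $CR/(JR-N)\le C/J_0$. Choose $J_0$ to make this at most $1/4$. We obtain

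$$f\ge\tfrac12\ \text{ on }\Lambda_N,\qquad\operatorname{supp}\hat f\subset\{\delta\le|\theta|\le K\},\qquad\|\hat f\|_1\le CN^2.$$

Let $w$ be plant stable, and set $\varepsilon=c_0\delta^2/(8\log N)$. Jensen's inequality, Fourier inversion and Lemma 3 give

$$\tfrac12e^{\varepsilon L(w)}\le\sum_nw_ne^{\varepsilon n}f(n)=\frac1{2\pi}\int\hat f(\theta)\Phi(\varepsilon+i\theta)\,d\theta\le N^C.$$

Thus $L(w)\le C\varepsilon^{-1}\log N\le CR^2\log^2N$. ∎

**Remark 3 – Lean connectivity.** By Lemma 2(b), Theorem 2 applies whenever the spacing of connected vehicles exceeds $2\pi/K_{\rm c}$ at least once in every $O(R)$ vehicles. No periodicity is needed. In particular, the single-follower ring has bounded $R$ and $L=N$, so it is plant unstable for all large $N$.

### 5.3 The Threshold

*Proof of Theorem 3.* (a) The first case follows from Theorem 1 and $L\le N$. In the second, choose $K\in(K_\Lambda,K_{\rm c})$. Lemma 2(a) gives a $K$-obstruction disjoint from $\Lambda$. By uniform recurrence, Theorem 2 applies with a fixed $R$.

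(b) By Lemma 2(c), $K_\Lambda\ne K_{\rm c}$, and $K_\Lambda>K_{\rm c}$ exactly when (8) has a nonzero solution $\nu\ge0$.

(c) Fix an integer $d>2\pi/K_{\rm c}$, and use the obstruction of Lemma 2(b) with $2\pi/d<K<K_{\rm c}$. Let $R=d\lceil C_p\log N\rceil$, where $C_p$ is large. The probability that a block of $R$ vehicles has no run of $d$ unconnected vehicles is at most

$$\big(1-(1-p)^d\big)^{R/d}\le N^{-3}.$$

Only $O(N)$ blocks meet $[-d,N]$, and the others satisfy the hypothesis of Theorem 2 automatically. By the Borel–Cantelli lemma, that hypothesis holds almost surely for all large $N$. ∎

*Proof of Theorem 4.* In $\Re s>0$, the characteristic equation is

$$\sum_n\beta_n\big(T_{\rm H}(s)^n-1\big)=Y(s),\qquad Y(s)=se^{s\sigma}+\alpha+\beta+\frac{\alpha\kappa}s.$$

Apply Lemma 1 with $K=2\pi/d$. For $z$ near $0$, put

$$\Psi(z)=\sum_n\beta_n(e^{nz}-1),\qquad y(z)=Y\big(S(z-2\pi i/d)\big),\qquad y^*(z)=\overline{y(\bar z)}.$$

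Each $n$ is a multiple of $d$, so plant stability implies $\Psi(z)\ne y(z)$. The gains are real, so also $\Psi(z)\ne y^*(z)$.

The point $s_0=S(-2\pi i/d)$ is not real, since $\zeta$ is real on the positive axis. Hence

$$\Im y(0)=\Im(s_0e^{s_0\sigma})-\alpha\kappa\,\Im s_0/|s_0|^2$$

vanishes for at most one $\alpha$. For any other $\alpha$, we have $y\ne y^*$ on a fixed disc about $0$. On that disc, $(\Psi-y)/(y^*-y)$ is holomorphic and omits $0$ and $1$. Its value at $0$ does not depend on the $\beta_n$, because $\Psi(0)=0$.

Landau's theorem, a consequence of Schottky's theorem [14], bounds the derivative of such a function at the center in terms of the radius and the central value. This bounds $\Psi'(0)=\sum n\beta_n$. ∎

### 5.4 String Stability

For fixed gains with $\alpha>0$, the rings of Theorem 1 are not head-to-tail string stable for large $N$, since $G_0\to T_{\rm F}$ and $G_N=G_0T_{\rm H}^N$. For TC, the threshold also governs string stable rings if the reference gain $\beta$ may decrease with $N$.

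**Corollary 1.** *Let Assumption 1 hold, let $\Lambda$ be uniformly recurrent, and let $\alpha=0$. Fix $\beta_{\rm B},\beta_0>0$ with $2\sigma(\beta_0+\beta_{\rm B})<1$. Consider all weights and all $\beta\in(0,\beta_0]$ that give plant stability and $|G_n(i\omega)|<1$ for $\omega>0$, $0\le n\le N$. The supremum of their lengths is $\Theta(N)$ if $K_\Lambda>K_{\rm c}$, and $O(\log^2N)$ if $K_\Lambda<K_{\rm c}$.*

*Proof.* Write $b=\beta+\beta_{\rm B}$. Since $b\sigma<\pi/2$, the function $T_{\rm B}$ has no poles in $\Re s\ge0$. Also

$$|i\omega e^{i\omega\sigma}+b|^2\ge b^2+(1-2\sigma b)\omega^2,$$

so $|T_{\rm B}|<1$ on that half-plane.

If $K_\Lambda>K_{\rm c}$, the weights of Theorem 1 have $|\Gamma_w|\le1$. They are therefore plant stable for every $\beta\in(0,\beta_0]$. By (3), $|T_{\rm H}(i\omega)|^n\le1+C_Nm(\omega)$ for $n\le N$ and some $C_N$. Hence

$$|G_n(i\omega)|\le\frac{\beta\,(1+C_Nm(\omega))}{\beta+c\,m(\omega)},$$

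which is less than $1$ for $\omega>0$ once $\beta<c/C_N$.

If $K_\Lambda<K_{\rm c}$, then $R$ and $\delta$ in the proof of Theorem 2 are fixed, and Lemma 3 is needed only for $|\theta|\ge\delta$. There $|F(z_\theta)|\ge1-e^{-c_0\delta^2/2}$, because $|T_{\rm B}|\le1$ and $|\Phi(z)|\le e^{\Re z}$ for $\Re z\le0$. So (14) is uniform in $\beta$, as are $M\le2$ and $|T_{\rm B}(s)|\ge c|s|$. The bound $O(\log^2N)$ is therefore uniform in $\beta$. ∎

## 6 Conclusions

For identical drivers satisfying Assumption 1 and nonnegative backward gains, the reach of a stable virtual ring depends on how the connected vehicles are arranged. Under Assumption 2, the CAV's gains and delay affect the constants but not the threshold $K_\Lambda=K_{\rm c}$. For periodic patterns, the test is a finite linear feasibility problem built from the growing modes of a physical ring.

The results are linear and asymptotic. The drivers of Example 1 have a peak gain of only about $1.03$, so the limits concern rings of many tens of vehicles or more. The construction relies on exponentially accurate cancellation and is not claimed to tolerate heterogeneous drivers. The equality case, the optimal powers of the logarithms, and gains of either sign on irregular patterns remain open.

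## Appendix

### Verification of Assumption 1

Write $A=\alpha_{\rm H}+\beta_{\rm H}$ and $B=\alpha_{\rm H}\kappa_{\rm H}$. We show that plant stable drivers with $\alpha_{\rm H}+2\beta_{\rm H}<2\kappa_{\rm H}$ satisfy Assumption 1 whenever

$$A\tau\le0.6,\qquad7B\tau\le A. \tag{17}$$

Let $x=\omega\tau$. For $\omega>0$, the sign of $1-|T_{\rm H}(i\omega)|$ is that of

$$\Pi(\omega)=\omega^2+A^2-\beta_{\rm H}^2-2B\cos x-2A\omega\sin x,$$

and $\Pi(0)<0$. If $\tau=0$, this function has exactly one positive zero. If $\tau>0$, then (17) gives

$$\tau^2\Pi\ge x^2-\sqrt{0.03+1.44x^2}>0\qquad\text{for }x\ge1.22.$$

For $x\le1.22$, the function

$$\frac{\Pi'(\omega)}{2\omega}=1-\tau(A-B\tau)\frac{\sin x}x-A\tau\cos x$$

is increasing. So $\Pi$ has a single positive zero $\omega_{\rm c}$, where it changes sign, and $\cos x>1/3$ on $[0,\omega_{\rm c}]$.

Let $\Delta$ be the denominator of $T_{\rm H}(i\omega)$. Differentiation gives

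$$|\Delta|^2\theta'=AB-2B\omega\sin x+(A-B\tau)\omega^2\cos x-A\tau\omega^3\sin x+\tau\omega^4-\frac{\beta_{\rm H}B}{|T_{\rm H}|^2}.$$

On $[0,\omega_{\rm c}]$ we have $|T_{\rm H}|\ge1$. Using $\sin x\le x$, we get

$$|\Delta|^2\theta'\ge\alpha_{\rm H}B+\tfrac13(A-7B\tau)\omega^2+\tau(1-A\tau)\omega^4>0.$$

### Parameters of Example 1

By the plant stability chart in [1], $s^2e^{s\tau}+As+B$ is stable if $0<B<\varpi^2\cos\varpi\tau$, where $\varpi\sin\varpi\tau=A$ and $0<\varpi\tau<\pi/2$. This upper limit is about $0.68$ for the drivers, who have $B=0.07$. It is about $1.35$ for the denominator of $T_{\rm B}$, whose constant term is $0.24$.

The drivers satisfy (17), since $A\tau=0.56$ and $7B\tau=0.392<0.7$. Finally, $\Pi(0.87)<0<\Pi(0.88)$, $\theta(0.87)\approx1.467$ and $\theta(0.88)\approx1.486$. Hence $1.46<K_{\rm c}<1.49$.
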